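# Asymptotically Optimal Sensor Scheduling for Large Networks of Unstable Linear Systems of Finitely Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ sensors that monitor independent unstable linear systems and share one collision-free channel under a time-based schedule. The sensors are of finitely many fixed types, and each type makes up at least a fixed fraction of the network. The optimal estimation cost grows exponentially in $n$, and lengthening the off-duty durations by one slot changes the cost by a constant factor. We show that a schedule within a factor $1+o(1)$ of the optimum can nevertheless be computed in $n^{1+o(1)}$ arithmetic operations. The proof uses compactness and gives no convergence rate for the algorithm. We also show that the duty-cycle lower bound is asymptotically exact if the reciprocals of the logarithms of the spectral radii are linearly independent over the rationals. For three types with equal spectral radii, the optimum can exceed that bound by an arbitrarily large constant factor.

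## 1 Introduction

When many sensors report to a remote estimator over one channel, each must stay silent for a long time. If its process is unstable, the estimation error grows exponentially during the silence. The exact placement of the transmissions therefore matters even in a very large network.

Shi and Zhang (2012) found an explicit optimal schedule for two sensors. Han, Wu, Zhang and Shi (2016) reduced the general problem to a finite Markov decision process, which has about $10^{31}$ states in their example with fifteen sensors. They proposed heuristics and a lower bound obtained by optimizing the duty cycles. A schedule attains this bound if it has the optimal duty cycles and the off-duty durations of each sensor differ by at most one. They left open when such a schedule exists and how to construct good schedules directly.

Later work does not settle these questions for a large network on one channel. Wu, Ding, Cheng and Shi (2018) derived a Whittle index policy. Its asymptotic optimality rests on the theory of Weber and Weiss (1990), in which the number of channels grows in proportion to the number of sensors. On one reliable channel, Tripathi and Modiano (2019) proved the index policy optimal for two sources. For linearly growing errors there are constant-factor algorithms (Bar-Noy et al., 2002) and an approximation scheme (Kenyon et al., 2000).

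The version with hard deadlines is pinwheel scheduling, which is PSPACE-complete (Fotakis et al., 2026). Kleinberg and Mishra (2026) approximate it by stretching the deadlines by a factor $1+\varepsilon$. Fetik (2026) shows that $O(\log^3 m)$ extra slots suffice for deadlines in $[m,2m]$ of density at most one, and that no constant number suffices. In the present problem, either relaxation costs a factor that grows with $n$. For finitely many types, the rounding theorem of Tijdeman (1980) gives a constant factor. We know of no earlier efficient method whose factor tends to one.

Throughout, the types are fixed and unstable, and each occupies at least a fixed fraction of the network. Our contributions are as follows.

1. We prove a uniformity theorem. For each $\varepsilon>0$ and all large $n$, some $(1+\varepsilon)$-optimal schedule keeps every transmission within a bounded distance of an evenly spaced timetable. The bound does not depend on $n$ (Theorem 1).
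2. We give an algorithm that uses $n^{1+o(1)}$ arithmetic operations and whose cost is $1+o(1)$ times the true optimum (Theorem 2).
3. We show that the duty-cycle bound is asymptotically exact under an arithmetic condition on the spectral radii, with a polynomial rate for almost all radii (Theorem 3). Without the condition this can fail (Theorem 4). Theorem 2 therefore cannot be proved by the usual comparison with a relaxed access constraint.

The main idea is to treat time as a lattice, with one direction for the next slot and one for the next turn of each type. A good schedule for one network can then be copied into a much larger network.

Several tools are borrowed. Lemma 5 is a finite version of the Rokhlin lemma for commuting transformations (Katznelson and Weiss, 1972). Patching counting functions along the boundary of a large box follows the treatment of height functions in tilings (Cohn et al., 2001). The algorithm uses region growing (Awerbuch, 1985), in the spirit of optimization on graphs of polynomial growth (Jung et al., 2009). Fetik (2026) uses a two-dimensional arrangement of time in his lower bound.

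Section 2 states the problem and Section 3 proves uniformity. Section 4 gives the algorithm, Section 5 studies the lower bound, and Section 6 concludes.

*Notations:* Matrices are in boldface. We write $|\cdot|$ for the maximum norm of a vector or the size of a set, and $\mathbb Z_L$ for the integers modulo $L$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Unless stated otherwise, constants depend only on the types and on the number $\delta$ below, and $n$ is sufficiently large.

## 2 Problem Setup

### 2.1 System Model

There are $K\ge2$ types and $n_i$ sensors of type $i$, with $n=\sum_i n_i$. Each sensor of type $i$ observes its own independent copy of

$$x_{t+1}=\mathbf A_ix_t+w_t,\qquad y_t=\mathbf C_ix_t+v_t .$$

The noises are independent, white and Gaussian, with covariances $\mathbf Q_i\ge0$ and $\mathbf R_i>0$. The pair $(\mathbf A_i,\sqrt{\mathbf Q_i})$ is controllable and $(\mathbf A_i,\mathbf C_i)$ is observable.

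**Assumption 1.** The $K$ types and a number $\delta>0$ are fixed. Each $\mathbf A_i$ has spectral radius $\rho_i>1$, and $n_i\ge\delta n$ for every $i$.

As in Han et al. (2016), each sensor runs a steady-state Kalman filter with error covariance $\mathbf P_i$. A time-based schedule $\theta$ selects one sensor per slot to send its estimate. Put $h_i(\mathbf X)=\mathbf A_i\mathbf X\mathbf A_i^\top+\mathbf Q_i$. A sensor that last transmitted $s$ slots ago has *age* $s$ and contributes the remote error

$$f_i(s)=\mathrm{Tr}[h_i^s(\mathbf P_i)].$$

The function $f_i$ is positive and nondecreasing (Shi and Zhang, 2012, Lemma 3.1). Let $J(\theta)$ be the upper limit of the time average of the total error.

**Problem 1.** Minimize $J(\theta)$ over all time-based schedules.

We denote the infimum by $J^*$. An off-duty duration of length $d$ costs

$$F_i(d)=\sum_{s=0}^{d-1}f_i(s).$$

We set $F_i(d)=0$ for $d\le0$ and interpolate linearly between integers. Then $F_i$ is convex and nondecreasing.

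### 2.2 Counting Paths and the Duty-Cycle Bound

A *path* is a map $N:\mathbb Z\to\mathbb Z^K$ with nondecreasing coordinates and $\sum_iN_i(t)=t$. Exactly one coordinate increases from $t-1$ to $t$. We call it the type $i(t)$ of slot $t$. The path has *period* $L$ and *shares* $\phi$ if $N(t+L)=N(t)+L\phi$ for all $t$ and every $\phi_i$ is positive.

A periodic path defines a schedule in which the sensors of each type take turns. The off-duty duration ending in a slot $t$ of type $i$ is $g(t)=t-t'$, where $t'$ is the slot in which $N_i$ reaches $N_i(t)-n_i$. The cost is

$$J(N)=\frac1L\sum_{t=1}^LF_{i(t)}(g(t)).\tag{1}$$

**Lemma 1.** $J^*$ is the infimum of $J(N)$ over periodic paths.

*Proof.* Let $J(\theta)<\infty$. The total error is at most $J(\theta)+1$ at infinitely many times. Every $f_i$ is unbounded, so some vector of ages recurs at times $T_1<T_2<\cdots$. Repeating the slots in $(T_1,T_j]$ gives a periodic schedule in which all sensors transmit. The upper limit of its cost as $j\to\infty$ is at most $J(\theta)$.

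Let $N$ count the transmissions of each type in such a schedule. At time $t$, at least $\max\{0,n_i-N_i(t)+N_i(t-s)\}$ sensors of type $i$ have age $s$ or more. Taking turns gives equality for every $s$. Since $f_i$ is nondecreasing, this reassignment does not increase the cost. ∎

The mean off-duty duration of type $i$ is $d_i=n_i/\phi_i$. Jensen's inequality gives

$$J(N)\ge\Phi(\phi):=\sum_i\phi_iF_i(d_i),\qquad J^*\ge J_{\rm LB}:=\min_{\phi>0,\ \sum_i\phi_i=1}\Phi(\phi).$$

The function $\Phi$ is convex and piecewise linear with rational breakpoints, and it tends to infinity at the boundary. It therefore has a rational minimizer $\phi^{\rm LB}$.

The number $J_{\rm LB}$ is the duty-cycle bound of Han et al. They also impose lower limits on the duty cycles, each at most $1/(3n-2)$. The results of Section 5 hold with or without these limits.

We use the chairman assignment theorem in the following form, obtained by applying it to one period.

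**Lemma 2** (Tijdeman, 1980). Let $Y:\mathbb Z\to\mathbb R^K$ have nondecreasing coordinates that sum to $t$. Suppose that $Y(t+L)=Y(t)+L\phi$, that $L\phi$ is integral, and that $Y$ is integral at some time. Then some path $N$ with period $L$ and shares $\phi$ satisfies $|N(t)-Y(t)|<1$ for all $t$. In particular, $N=Y$ wherever $Y$ is integral.

We write $\bar N$ for the path obtained from $Y(t)=t\phi$. Tijdeman's algorithm computes it in $O(L)$ operations.

## 3 Uniformity of Near-Optimal Schedules

Call a path *$B$-balanced* if $|N(t)-t\phi|\le B$ for all $t$. Its $j$th transmission of type $i$ then lies within $B/\phi_i$ of time $j/\phi_i$. Consequently

$$|g(t)-d_i|\le 2B/\phi_i\qquad\text{for } i=i(t).\tag{2}$$

We will show that near-optimal paths can be chosen $B$-balanced with $B$ independent of $n$.

### 3.1 Scale of the Off-duty Durations

**Lemma 3.** For each type there are an integer $q_i\ge0$ and a finite linear combination $\psi_i$ of sequences $z^d$ with $|z|=1$, such that $\liminf_{d\to\infty}\psi_i(d)>0$ and, along the integers,

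$$F_i(d)=(1+o(1))\,\rho_i^{2d}d^{q_i}\psi_i(d).$$

*Proof.* We drop the index $i$. The Jordan form gives $\|\mathbf A^s\|^2\asymp\rho^{2s}s^q$ for some integer $q\ge0$. Let $k$ be the state dimension. The controllability Gramian of order $k$ is positive definite, so $f(s+k)$ is at least a positive constant times $\|\mathbf A^s\|^2$. Also $f(s)=O(\sum_{j\le s}\|\mathbf A^j\|^2)$. Hence $F(d)\asymp\rho^{2d}d^q$.

For large $d$, the Jordan form also expresses $F(d)$ as a linear combination of finitely many sequences $d^jz^d$. The terms of highest order sum to $r^dd^j\psi(d)$, where $\psi$ is nonzero and of the stated form. Such a $\psi$ is bounded and does not tend to zero. Comparing the two descriptions gives $r=\rho^2$, $j=q$ and $\liminf\psi>0$. ∎

Thus $F_i(d)\asymp\rho_i^{2d}d^{q_i}$ for real $d\ge1$, and there is a constant $C$ with

$$F_i(d+1)\le C F_i(d)\qquad(d\ge1).\tag{3}$$

Call the shares $\phi$ *admissible* if $\Phi(\phi)\le2J^*$.

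**Lemma 4.** We have $J^*\asymp J_{\rm LB}$. There is a constant $\phi_0>0$ such that all admissible shares satisfy

$$\phi_i\ge\phi_0,\qquad d_i\asymp n,\qquad F_i(d_i)\asymp J_{\rm LB},\qquad |\phi-\phi^{\rm LB}|=O(1/n),$$

and

$$2d_i\ln\rho_i=\ln J_{\rm LB}-q_i\ln n+O(1).\tag{4}$$

*Proof.* Fix a constant $c\ge1$ and suppose that $\Phi(\phi)\le cJ_{\rm LB}$. The shares $n_i/n$ show that $J_{\rm LB}\le e^{O(n)}$. Since $n_iF_i(d_i)/d_i\le cJ_{\rm LB}$, Lemma 3 gives $d_i=O(n)$. Also $d_i\ge n_i\ge\delta n$. Hence $\phi_i$ is bounded below and $F_i(d_i)=O(J_{\rm LB})$.

Fix $i$. Shorten every $d_j$ with $j\ne i$ by a constant so large that these types contribute at most $J_{\rm LB}/2$ to $\Phi$. Their shares rise by $O(1/n)$, which is offset by lengthening $d_i$ by $O(1)$. The new value of $\Phi$ is at least $J_{\rm LB}$, so $F_i(d_i+O(1))\ge J_{\rm LB}/2$. By (3), $F_i(d_i)\asymp J_{\rm LB}$. This proves (4), which determines $d_i$ up to $O(1)$ and $\phi_i$ up to $O(1/n)$.

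Take $c=1$ and apply (2) and (3) to the path $\bar N$ with shares $\phi^{\rm LB}$. This gives $J^*=O(J_{\rm LB})$. A suitable constant $c$ therefore covers all admissible shares. ∎

### 3.2 Unfolding the Time Axis

We first show that a long cycle of slots can be almost covered by disjoint images of a cube. Write $\mathcal Q_R=\{1,\dots,R\}^m$, and let $u_1,\dots,u_m$ be the coordinate vectors of $\mathbb Z^m$.

**Lemma 5.** Let $R\ge2$ and let $\tau:\mathbb Z^m\to\mathbb Z$ be linear. Suppose that

$$\tau(x)\not\equiv0\pmod L\qquad\text{whenever }0<|x|\le m^2R^3.\tag{5}$$

Then there is a set $\mathcal P\subseteq\mathbb Z_L$ such that $(p,x)\mapsto p+\tau(x)$ is injective from $\mathcal P\times\mathcal Q_R$ to $\mathbb Z_L$ and misses at most $mL/R$ residues.

*Proof.* Let $v=(\tau(u_1),\dots,\tau(u_m))/L$. The dual of the lattice $\mathbb Z^m+\mathbb Zv$ is $\{x\in\mathbb Z^m:L\mid\tau(x)\}$. Banaszczyk (1993) proved that the Euclidean covering radius of an $m$-dimensional lattice, multiplied by the length of a shortest nonzero dual vector, is at most $m/2$. By (5), the covering radius here is less than $1/(2mR^3)$.

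For each $l$, choose an integer $j_l$ such that $j_lv$ lies within this distance of $u_l/R$ modulo $\mathbb Z^m$. Define a homomorphism $\pi:\mathbb Z_L\to\mathbb R^m/\mathbb Z^m$ by $\pi(t)=(j_1t,\dots,j_mt)/L$. For $x\in\mathcal Q_R$, each coordinate of $\pi(\tau(x))$ differs from that of $x/R$ by less than $1/(2R^2)$.

By averaging over translates, some box of side $1/R-1/R^2$ has a preimage $\mathcal P$ with $|\mathcal P|R^m\ge(1-1/R)^mL\ge(1-m/R)L$. If $p+\tau(x)=p'+\tau(x')$, then every coordinate of $(x-x')/R$ is at distance less than $1/R$ from an integer. Thus $x=x'$ and $p=p'$. ∎

Fix admissible shares $\phi$ with $L\phi$ integral, and integers $a_i$ with $|a_i-d_i|\le2$.

**Definition 1.** An *unfolding* consists of a linear map $\tau:\mathbb Z^m\to\mathbb Z$, where $m\le K+1$, and vectors $e_0=u_1,e_1,\dots,e_K$ with $\tau(e_0)=1$ and $\tau(e_i)=a_i$. Put $H=\max_{0\le j\le K}|e_j|$.

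**Definition 2.** A *pattern* on an unfolding is a map $M:\mathbb Z^m\to\mathbb Z^K$ with the following properties.

1. The coordinates of $M(x)$ sum to $\tau(x)$ and are nondecreasing in direction $e_0$. The coordinate that increases from $x-e_0$ to $x$ is the type $i(x)$.
2. For each $x$, with $i=i(x)$, there is an integer $s(x)$ such that $x'=x-e_i-s(x)e_0$ has type $i$ and $M_i(x)-M_i(x')=n_i$.
3. There are a number $\beta$ and a linear map $\lambda:\mathbb R^m\to\mathbb R^K$, whose coordinates sum to zero, such that for all $x$
$$|s(x)|\le\beta,\qquad |M(x)-\tau(x)\phi-\lambda(x)|\le\beta.$$

We call $\beta$ the *roughness* and $\lambda$ the *tilt*, and write $\|\lambda\|$ for the operator norm. A pattern may assign different types to two points with the same image under $\tau$, so it need not be a schedule. The next lemma converts a pattern of small tilt into a schedule of almost the same cost.

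**Lemma 6.** There are a constant $c_0$ and an integer $c_1=c_1(\beta,H)$ with the following property. Suppose that (5) holds, that $b$ is an integer with $c_1\le b\le R/3$, and that $M$ is a pattern of roughness $\beta$ with $\|\lambda\|\le\phi_0b/(8HR)$. Then some $(R+c_1)$-balanced path $N$ with period $L$ and shares $\phi$ satisfies

$$J(N)\le\frac1{R^m}\sum_{x\in\mathcal Q_R}F_{i(x)}\big(a_{i(x)}+s(x)\big)+\frac{c_0b+c_1}{R}\,J_{\rm LB}.\tag{6}$$

*Proof.* Take $\mathcal P$ from Lemma 5. For each integer $p$ with residue in $\mathcal P$, call $p+\tau(\mathcal Q_R)$ a *block*. The *depth* of $x$, and of the slot $p+\tau(x)$ in this block, is the distance from $x$ to $\mathbb Z^m\setminus\mathcal Q_R$. The *core* of a block consists of its slots of depth at least $b$.

*Step 1: absorbing the tilt.* Let $\alpha(x)=\min\{1,\mathrm{depth}(x)/b\}$, which is zero outside $\mathcal Q_R$. For $x\in\mathcal Q_R$ and $|x-y|\le H$,

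$$|\alpha(x)\lambda(x)-\alpha(y)\lambda(y)|\le H\|\lambda\|(R/b+1)\le\phi_0/4.\tag{7}$$

Set $E(p+\tau(x))=\alpha(x)\lambda(x)$ on the blocks and $E=0$ elsewhere. We claim that

$$|E(t)-E(t-\tau(e_j))|\le\phi_0/2\qquad(0\le j\le K).$$

If the two slots come from points $x$ and $x-e_j$ of one block, this follows from (7). Otherwise each slot either lies outside the blocks or comes from a point within distance $H$ of the complement of $\mathcal Q_R$. By (7), both values of $E$ then have norm at most $\phi_0/4$.

Put $G(t)=t\phi+E(t)$. Its coordinates sum to $t$, each increases by at least $\phi_0/2$ per slot, and $G_i(t)-G_i(t-a_i)\ge n_i-3$.

Let $\ell(\gamma)=\lceil(4\gamma+8)/\phi_0\rceil$. Suppose that a path $N$ is within $\gamma$ of $G$ at the two times $t$ and $t-a_i-\ell(\gamma)$, where $i=i(t)$. Then $N_i$ increases by at least $n_i+1$ between these times, so

$$g(t)\le a_i+\ell(\gamma).\tag{8}$$

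*Step 2: inserting the pattern.* On each core, set $Y(p+\tau(x))=M(x)+\bar N(p)$. This vector is integral and lies within $\beta+1$ of $G$. A row of the core in direction $e_0$ is a run of consecutive slots. Extend each run by $w=\lceil2(\beta+1)/\phi_0\rceil$ slots at both ends. Put $Y=G$ at the two new endpoints and interpolate linearly on the extensions. Everywhere else, put $Y=G$.

Define

$$\gamma=\beta+w+2,\qquad \ell^*=H+\beta+w+\ell(\gamma)+1.$$

We take $c_1>\ell^*+K+1$. Then cores exist, and the extensions lie inside their blocks and are disjoint. The coordinates of $Y$ are nondecreasing, because each coordinate of $G$ gains at least $\beta+1$ in $w$ steps.

Round $Y$ by Lemma 2. The resulting path $N$ equals $Y$ on the cores. It is within $1$ of $G$ outside the cores and extensions, and within $\gamma$ of $G$ everywhere. Since $|E|\le R$, it is $(R+\gamma)$-balanced.

*Step 3: the cost.* Divide the slots into three classes.

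(a) Slots of depth greater than $b+\ell^*$. The points $x$, $x-e_0$, $x'$ and $x'-e_0$ of Definition 2 all lie in the core. The slot therefore has type $i(x)$ and ends a duration of length $a_{i(x)}+s(x)$. These slots contribute at most the first term of (6).

(b) Slots whose depth is within $\ell^*$ of $b$. They form a fraction $O(\ell^*/R)$ of all slots. By (8), (3) and Lemma 4, each costs $O(C^{\ell(\gamma)}J_{\rm LB})$.

(c) All other slots, which form a fraction at most $(m+2mb)/R$. For such a slot $t$, neither $t$ nor $t-a_i-\ell(1)$ lies in a core or an extension. Indeed, if the second slot did, then $t$ would lie in the same block at depth at least $b-w-H-\ell(1)\ge b-\ell^*$. Thus (8) applies with $\gamma$ replaced by $1$. Each such slot costs $O(J_{\rm LB})$, with a constant independent of $\beta$ and $H$.

Adding the three contributions and enlarging $c_1$ proves the lemma. ∎

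### 3.3 Bounded Deviation from an Even Timetable

**Theorem 1 (Uniformity).** Under Assumption 1, for every $\varepsilon>0$ there is an integer $B_0$ with the following property. For every network with $n\ge B_0$ and every integer $L\ge B_0n$, some $B_0$-balanced path of period $L$ has cost at most $(1+\varepsilon)J^*$.

*Proof.* Suppose not. For each $\nu=1,2,\dots$, choose a network and a period that refute the statement with $B_0=\nu$, and mark their data by the superscript $\nu$. Then $n^\nu\to\infty$ and $L^\nu/n^\nu\to\infty$. We will copy a near-optimal path of one network in this sequence into much later networks.

By Lemma 1, choose a periodic path $N^\nu$, of any period, with $J(N^\nu)\le(1+1/\nu)J^{*\nu}$. Its shares $\phi^\nu$ are admissible. Put $a_i^\nu=\lfloor n_i^\nu/\phi_i^\nu\rfloor$.

Choose shares $\hat\phi^\nu$ within $1/L^\nu$ of $\phi^\nu$ such that $L^\nu\hat\phi^\nu$ is integral. This changes the mean durations by $o(1)$. By (3) and convexity, it increases $\Phi$ by a factor of at most $1+o(1)$. For large $\nu$, the shares $\hat\phi^\nu$ are therefore admissible, and their mean durations are within $2$ of $a_i^\nu$.

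*Step 1: a common lattice.* Pass to a diagonal subsequence such that, for each $x\in\mathbb Z^{K+1}$, the number

$$\tau^\nu(x)=x_0+\sum_ix_ia_i^\nu$$

is either eventually zero or eventually nonzero. The vectors of the first kind form a subgroup $\Lambda$. It is finitely generated, so $\tau^\nu$ is defined on $\mathbb Z^{K+1}/\Lambda$ for all large $\nu$.

This quotient has no torsion. Let $e_0,\dots,e_K$ be the images of the coordinate vectors. Since $\tau^\nu(e_0)=1$, the quotient has a basis that starts with $e_0$. We use such a basis to identify it with $\mathbb Z^m$.

We now have unfoldings in which $m$, the vectors $e_j$ and $H$ do not depend on $\nu$. For each fixed $x\ne0$ in $\mathbb Z^m$, eventually $0<|\tau^\nu(x)|<L^\nu$, because $a_i^\nu=O(n^\nu)$. Hence, for each fixed $R$, condition (5) holds for all large $\nu$.

*Step 2: comparing the cost functions.* Pass to a further subsequence such that, for each $i$,

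- $a_i^\nu$ is increasing;
- the translates $\psi_i(a_i^\nu+\cdot)$ converge uniformly;
- $\kappa_i^\nu=\rho_i^{2a_i^\nu}(a_i^\nu)^{q_i}/J^{*\nu}$ converges to a positive limit.

This is possible by Lemmas 3 and 4. Fix $\eta\in(0,1/4)$. We claim that, for all large $\mu$, all $\nu\ge\mu$ and all integers $s$,

$$\frac{F_i(a_i^\nu+s)}{J^{*\nu}}\le(1+\eta)\frac{F_i(a_i^\mu+s)}{J^{*\mu}}+\eta.\tag{9}$$

For $s<-S$, the left side is $O(\rho_i^{-2S})$. Fix $S$ so that this is at most $\eta$. For $s\ge-S$, the quotient of the two fractions in (9) is

$$(1+o(1))\,\frac{\kappa_i^\nu}{\kappa_i^\mu}\left(\frac{1+s/a_i^\nu}{1+s/a_i^\mu}\right)^{q_i}\frac{\psi_i(a_i^\nu+s)}{\psi_i(a_i^\mu+s)}.$$

Since $a_i^\nu\ge a_i^\mu$, this is at most $1+o(1)$ as $\mu\to\infty$, uniformly in $\nu\ge\mu$ and $s\ge-S$. The claim follows.

*Step 3: matching the counts.* Pass to a subsequence on which the bounded numbers $\phi_i^\nu$ and $\phi_i^\nu a_i^\nu-n_i^\nu$ converge, and on which each $\phi_i^\nu\tau^\nu(u_l)$ converges modulo one. Replacing $\phi^\nu$ by $\hat\phi^\nu$ does not change these limits, since $L^\nu/n^\nu\to\infty$.

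For $\nu\ge\mu$, define a linear map $\lambda$ by taking $\lambda_i(u_l)\in(-\tfrac12,\tfrac12]$ congruent modulo one to

$$\phi_i^\mu\tau^\mu(u_l)-\hat\phi_i^\nu\tau^\nu(u_l).$$

Then $\|\lambda\|\to0$ as $\mu\to\infty$, uniformly in $\nu\ge\mu$. The linear map

$$z(x)=\tau^\nu(x)\hat\phi^\nu-\tau^\mu(x)\phi^\mu+\lambda(x)$$

sends $\mathbb Z^m$ into $\mathbb Z^K$. The quantities $\sum_i\lambda_i(u_l)$, $z_i(e_0)$ and $z_i(e_i)-n_i^\nu+n_i^\mu$ are integers, and they tend to zero in the same uniform sense. For large $\mu$ we conclude that

$$\sum_i\lambda_i=0,\qquad z(e_0)=0,\qquad z_i(e_i)=n_i^\nu-n_i^\mu.\tag{10}$$

Now fix $\mu\ge1/\eta$ so large that (9), (10) and $\|\lambda\|\le\phi_0\eta/(8H)$ hold for all $\nu\ge\mu$.

*Step 4: copying the path.* For an integer $t_0$, define

$$M(x)=N^\mu(t_0+\tau^\mu(x))-N^\mu(t_0)+z(x).$$

We check that $M$ is a pattern for network $\nu$ with shares $\hat\phi^\nu$. Its coordinates sum to $\tau^\nu(x)$. Since $z(e_0)=0$, they are nondecreasing in direction $e_0$, and $x$ has the type $i$ of slot $t_0+\tau^\mu(x)$ in $N^\mu$.

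Write the duration ending in that slot as $a_i^\mu+s(x)$. Then $x'=x-e_i-s(x)e_0$ also has type $i$, and (10) gives

$$M_i(x)-M_i(x')=n_i^\mu+z_i(e_i)=n_i^\nu.$$

Finally, $M(x)-\tau^\nu(x)\hat\phi^\nu-\lambda(x)$ is a difference of two values of the periodic function $N^\mu(t)-t\phi^\mu$. The durations of $N^\mu$ are bounded too. Thus $M$ has tilt $\lambda$ and a roughness $\beta$ that depends on $\mu$ but not on $\nu$ or $t_0$.

Choose $R$ so large that $b=\lceil\eta R\rceil$ satisfies $c_1\le b\le R/3$ and $(c_0b+c_1)/R\le(c_0+1)\eta$. This choice does not depend on $\nu$.

Average the first term of (6) over $t_0$ in one period of $N^\mu$. By (1) and (9), some $t_0$ makes it at most $((1+\eta)^2+\eta)J^{*\nu}$. For all large $\nu$, Lemma 6 now gives an $(R+c_1)$-balanced path of period $L^\nu$ with cost at most

$$\big((1+\eta)^2+(c_0+2)\eta\big)J^{*\nu}.$$

The constant $c_0$ does not depend on $\eta$, so we may choose $\eta$ to make this factor at most $1+\varepsilon$. For $\nu\ge R+c_1$, this contradicts the choice of network $\nu$. ∎

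## 4 Construction of Asymptotically Optimal Schedules

In a balanced path, the cost of a slot depends only on its immediate past and on slots about $d_i$ earlier. We can therefore optimize over small sets of slots that are spread along the time axis at these distances. The variables are the vectors $N(t)-t\phi$ for $t\in\mathbb Z_L$.

**Algorithm 1.** The input is $(n_1,\dots,n_K)$ and a positive integer $B$.

1. Compute $\phi^{\rm LB}$. Set $L=Bn$ and $\eta=2^{-B^2}$.
2. For each vector of shares $\phi$ with $L\phi$ integral and $|\phi-\phi^{\rm LB}|\le B/n$, do the following.
   - Compute $\bar N$. Put $a_i=\lfloor d_i\rfloor$ and $w=\lceil4B/\min_i\phi_i\rceil+5$.
   - Join two slots of $\mathbb Z_L$ if their difference is within $w$ of one of $0,\pm a_1,\dots,\pm a_K$ modulo $L$.
   - Choose a remaining slot, and let $V_r$ be its ball of radius $r$ in the remaining graph. Find the least $r\ge0$ with $|V_{r+1}|\le(1+\eta)|V_r|$. Declare $V_r$ a *cluster*, declare $V_{r+1}\setminus V_r$ *frozen*, and remove both sets. Repeat until no slot remains.
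   - By exhaustive search in each cluster, find the cheapest $B$-balanced path with period $L$ and shares $\phi$ that equals $\bar N$ at all frozen slots.
3. Output the cheapest path found.

**Theorem 2.** Under Assumption 1, for every $\varepsilon>0$ there is a number $B_\varepsilon$ such that, whenever $B\ge B_\varepsilon$ and $n\ge B^2$, Algorithm 1 returns a schedule of cost at most $(1+\varepsilon)J^*$. It uses at most $n\exp(2^{O(B^2)})$ arithmetic operations.

In particular, the choice $B=\lceil(\ln\ln n)^{1/3}\rceil$ gives cost $(1+o(1))J^*$ in $n^{1+o(1)}$ operations.

*Proof.* We may assume that $\varepsilon\le1$ and that $B$ is large. Every candidate in Step 2 then has $\phi_i\ge\phi_0/2$, so $w=O(B)$.

*The clusters are independent.* Write $L\,J(N)$ as a sum of terms indexed by pairs $(t,i)$. The term is $F_i(g(t))$ if slot $t$ has type $i$, and zero otherwise. By (2), for a $B$-balanced path it is determined by the variables at $t-1$, at $t$, and at the slots within $2B/\phi_i+2$ of $t-a_i$. These slots are pairwise joined. The monotonicity constraints involve consecutive slots, which are also joined.

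No edge joins two different clusters. Each term and each constraint therefore involves at most one cluster, and the separate searches find the stated minimum. The path $\bar N$ is always feasible.

*Operation count.* The table of relevant values of $F_i$ takes $O(n)$ operations. So does finding $\phi^{\rm LB}$, by merging the $O(n)$ relevant slopes of the $K$ convex summands of $\Phi$. There are at most $(2B^2+1)^K$ candidates.

A ball of radius $r$ has at most $(2rw+1)(2r+1)^K$ slots, while the selected radius satisfies $(1+\eta)^r\le|V_r|$. Hence both $r$ and the cluster size are $2^{O(B^2)}$. Each variable has at most $(2B+1)^K$ possible values, which gives the stated count.

*Cost.* Apply Theorem 1 with $\varepsilon/2$, and let $B\ge B_0+1$. We obtain a $B_0$-balanced path $N'$ of period $L$ and cost at most $(1+\varepsilon/2)J^*$. Its shares $\phi$ are admissible. By Lemma 4, they are among the candidates once $B$ is large. For this candidate, at most $\eta L$ slots are frozen. If none is frozen, then $N'$ is feasible in the search and we are done.

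Otherwise define $Y$ between each pair of successive frozen slots $t_1<t_2$.

- If $t_2-t_1<2w$, set $Y=\bar N$ on $[t_1,t_2]$.
- If $t_2-t_1\ge2w$, set $Y=\bar N$ at $t_1$ and $t_2$, set $Y=N'$ on $[t_1+w,t_2-w]$, and interpolate linearly on the two remaining intervals.

The coordinates of $Y$ are nondecreasing because $w\phi_i\ge B_0+1$. Also $|Y(t)-t\phi|\le B_0$. Lemma 2 gives a $B$-balanced path $N$ that equals $\bar N$ at the frozen slots, so $N$ is feasible in the search. It differs from $N'$ at no more than $2w\eta L$ slots per period.

Each slot affects $O(B)$ cost terms. By (2), (3) and Lemma 4, each term is at most $e^{O(B)}J^*$. Therefore

$$J(N)\le J(N')+2^{-B^2}e^{O(B)}J^*\le(1+\varepsilon)J^*$$

for large $B$. ∎

## 5 Tightness of the Duty-Cycle Bound

### 5.1 Rationally Independent Time Scales

By (4), the mean durations are nearly proportional to the numbers $1/\ln\rho_i$. If these numbers satisfy no rational relation, each type has its own direction in the unfolded lattice. All types can then be uniform at once.

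**Theorem 3.** Under Assumption 1, suppose that $1/\ln\rho_1,\dots,1/\ln\rho_K$ are linearly independent over $\mathbb Q$. Then $J^*/J_{\rm LB}\to1$ as $n\to\infty$. Moreover, for Lebesgue-almost every $(\rho_1,\dots,\rho_K)\in(1,\infty)^K$, and any types with these spectral radii,

$$J^*/J_{\rm LB}=1+O\big(n^{-1/(3K+6)}\big).$$

*Proof.* Let $\phi=\phi^{\rm LB}$, $a_i=\lfloor d_i\rfloor$ and $\vartheta_i=d_i-a_i$. Use the unfolding of $\mathbb Z^{K+1}$ with coordinate vectors $e_0,\dots,e_K$ and $\tau(x)=x_0+\sum_ia_ix_i$. Put

$$y(x)=x_0-\sum_{j=1}^K\lfloor\vartheta_jx_j\rfloor,\qquad\text{so that}\qquad\tau(x)=y(x)+\sum_{j=1}^K\lfloor d_jx_j\rfloor.$$

For an integer $k$, the $j$th coordinate of $\bar N(\lfloor d_jk\rfloor)$ differs from $kn_j$ by at most one. Change it to $kn_j$ and make the opposite change in one other coordinate. Call the result $Z^j(k)$. Define

$$M(x)=\bar N(y(x))+\sum_{j=1}^KZ^j(x_j).$$

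The coordinates of $M(x)$ sum to $\tau(x)$, and $|M(x)-\tau(x)\phi|\le2K+1$. The type $i$ of $x$ is that of slot $y(x)$ in $\bar N$. Take

$$s(x)=\lfloor\vartheta_ix_i\rfloor-\lfloor\vartheta_i(x_i-1)\rfloor\in\{0,1\}.$$

Then $x'=x-e_i-s(x)e_0$ satisfies $y(x')=y(x)$ and $M_i(x)-M_i(x')=n_i$. Thus $M$ is a pattern with tilt zero and roughness $2K+1$.

Each row of $\mathcal Q_R$ in direction $e_0$ has at most $\phi_iR+2$ points of type $i$. For these points, $s(x)$ depends only on $x_i$, and it equals one for $\lfloor\vartheta_iR\rfloor$ of the $R$ values of $x_i$. The first term of (6) is therefore at most

$$\sum_i(\phi_i+2/R)F_i(d_i)=(1+O(1/R))J_{\rm LB}.$$

Apply Lemma 6 with $b=c_1$, taking for $L$ a large multiple of a common denominator of $\phi$. For $R\ge3c_1$ we obtain

$$J^*\le(1+O(1/R))J_{\rm LB},\tag{11}$$

provided that $\tau(x)\ne0$ whenever $0<|x|\le(K+1)^2R^3$.

It remains to check this condition. It is immediate when $x_1=\dots=x_K=0$. In general, (4) gives

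$$\tau(x)=\frac{\ln J_{\rm LB}}2\sum_{i=1}^K\frac{x_i}{\ln\rho_i}+O(|x|\ln n),\qquad\ln J_{\rm LB}\asymp n.$$

Under rational independence, the condition therefore holds for each fixed $R$ and all large $n$. This proves the first claim.

For the second, let $k\in\mathbb Z^K\setminus\{0\}$. In a bounded box, the set of $\xi\in\mathbb R^K$ with $|k\cdot\xi|<|k|^{-K}$ has measure $O(|k|^{-K-1})$. These bounds are summable. By the Borel–Cantelli lemma, almost every $\xi$ satisfies $|k\cdot\xi|\ge c(\xi)|k|^{-K}$ for all $k\ne0$, with $c(\xi)>0$.

Take $\xi_i=1/\ln\rho_i$. For large $n$ we get $\tau(x)\ne0$ whenever $0<|x|\le n^{1/(K+2)}$. Hence (11) holds with $R\asymp n^{1/(3K+6)}$. ∎

**Remark 1.** The schedule in this proof has exactly the optimal duty cycles. All but a fraction $O(1/R)$ of its off-duty durations equal $\lfloor d_i\rfloor$ or $\lceil d_i\rceil$, and the rest are within a constant of $d_i$. Under the hypothesis of Theorem 3, the construction sought by Han et al. is thus feasible apart from a vanishing fraction of the transmissions.

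### 5.2 An Example with Equal Spectral Radii

**Theorem 4.** Fix $\rho>1$. Consider three scalar types with $\mathbf A_i=\rho$, $\mathbf C_i=1$, $\mathbf Q_i=\mathbf R_i=\rho^{2(2-i)}$ and $n_i=n/3$. Then

$$\liminf_{n\to\infty}\frac{J^*}{J_{\rm LB}}\ge1+\frac{(\rho-\rho^{-1})^2}{42}.$$

*Proof.* Put $r=\rho^2$. Scaling both noise variances scales $F_i$ by the same factor. Hence $F_i(d)=\kappa r^{d+2-i}+O(d)$ for integers $d\ge1$, with a common constant $\kappa>0$.

The durations $d_i=n+i-2$ give shares that sum to $1+O(n^{-2})$. Increasing $d_2$ by $O(1/n)$ makes the sum one, so

$$J_{\rm LB}\le(1+o(1))\kappa r^n.\tag{12}$$

Let $N$ be any periodic path of cost at most $2J^*$. By (4), its mean durations differ by $O(1)$, so $\phi_i=1/3+o(1)$. Write a duration of type $i$ as $n+i-2+s$, and call $s$ its deviation. Let $\langle\cdot\rangle$ denote the average over slots. Since $\langle g\rangle=\sum_i\phi_id_i=n$,

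$$J(N)=\kappa r^n\langle r^s\rangle+O(n).\tag{13}$$

Let $\sigma_i$ be the contribution of type $i$ to $\langle s\rangle$. The identity $\phi_id_i=n/3$ reads $\phi_i(n+i-2)+\sigma_i=n/3$. It follows that

$$\langle s\rangle=\phi_1-\phi_3=o(1),\qquad n(\phi_2-\phi_3)\ge\phi_3-\langle|s|\rangle.\tag{14}$$

We now count pairs consisting of an off-duty interval of type 2 strictly inside one of type 3. A sensor of type $i$ transmits at rate $3\phi_i/n$. For one sensor of type 2 and one of type 3, the intervals of the first that contain no transmission of the second occur at rate at least $3(\phi_2-\phi_3)/n$. Summing over the $(n/3)^2$ pairs of sensors gives at least $n(\phi_2-\phi_3)/3$ nested pairs per slot.

Suppose that the inner and outer intervals have deviations $s$ and $s'$. Their final slots differ by an integer between $1$ and $s'-s\le2\max\{|s|,|s'|\}$. Charge the pair to the interval with the larger absolute deviation. An interval is determined by its final slot, so one with deviation $s$ is charged at most $2|s|$ times. Thus

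$$2\langle|s|\rangle\ge n(\phi_2-\phi_3)/3.$$

Together with (14), this gives $\langle|s|\rangle\ge\phi_3/7=1/21+o(1)$.

For integers $s$, Bernoulli's inequality gives

$$r^s\ge1+\frac{r-r^{-1}}2\,s+\frac{r-2+r^{-1}}2\,|s|.$$

Therefore $\langle r^s\rangle\ge1+(\rho-\rho^{-1})^2/42-o(1)$, uniformly over the paths considered. The theorem follows from (12), (13) and Lemma 1. ∎

**Remark 2.** Such an example needs three types. For $K=2$ and $\phi=\phi^{\rm LB}$, take the classical balanced sequence $N(t)=(\lfloor\phi_1t\rfloor,\lceil\phi_2t\rceil)$ (see Altman et al., 2000). All its durations equal $\lfloor d_i\rfloor$ or $\lceil d_i\rceil$, so $J^*=J_{\rm LB}$.

## 6 Concluding Remarks

For a fixed list of unstable types, each present in at least a fixed proportion, the optimal estimation cost can be attained asymptotically with almost linearly many arithmetic operations. The duty-cycle bound gives this cost asymptotically for almost all spectral radii, but not for all of them.

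Stable systems cause no further difficulty in this regime. Adding $O(n)$ sensors of finitely many stable types cannot lower the optimum. Never scheduling them adds $O(n)$ to a cost of order $e^{\Theta(n)}$, so the schedule of Theorem 2 remains asymptotically optimal.

Three limitations remain. The proof of Theorem 1 gives no explicit bound on $B_0$. The exhaustive search in Algorithm 1 is far too expensive for practical use with the stated parameters. Finally, the results do not cover types whose proportion tends to zero, or a number of types that grows with $n$.
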